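\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vep}{\varepsilon}

\title{A logarithmic speed limit for annealing with\\ the stochastic cellular automata on max-cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated annealing with the stochastic cellular automata (SCA) converges to the ground states if the pinning parameters are large enough and the cooling is logarithmic. We determine how much other schedules can gain for max-cut on pseudorandom graphs with $n$ vertices and large average degree $d$, starting from a uniformly random cut. We prove that (i) under the pinning condition of the convergence theorem, no monotone schedule beats a random cut by more than $O(n\log T)$ edges in $T\ge d$ steps, with high probability. The optimum beats it by order $n\sqrt d$, so a fixed fraction of this advantage costs $e^{\Omega(\sqrt d)}$ steps. The same holds for every site-independent pinning with which annealing converges. (ii) For fixed edge density $p$, site-independent pinning satisfying that condition and $1\ll\log T\le n^{1/10}$, the best advantage is $\frac12(1-p+o(1))\,n\log T$, even for adaptive schedules, and a logarithmic schedule attains it. (iii) For fixed $p$ and the standard pinning, the constant in the convergence theorem can be lowered by the factor $12+o(1)$ and no further.
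\end{abstract}

\section{Introduction and main results}

A parallel annealer is useful if it finds a good solution quickly. A convergence theorem only says that it finds the best one eventually. We show that, for the stochastic cellular automata (SCA) on max-cut, the hypothesis that secures convergence rules out speed.

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $J$ be a symmetric coupling matrix with zero diagonal. There is no external field in this paper. For $\sigma\in\Omega=\{\pm1\}^V$, put
\begin{equation}
H(\sigma)=-\tfrac12\ip{\sigma}{J\sigma},\qquad a_x(\sigma)=\sigma_x(J\sigma)_x,\qquad \phi(z)=\frac1{1+e^z},
\end{equation}
and let $\GS$ be the set of minimizers of $H$. The SCA \cite{dss,main} with inverse temperature $\beta$ and pinning parameters $q_x\ge0$ flips all spins independently, the one at $x$ with probability $\phi(\beta(q_x+a_x(\sigma)))$. Equivalently, its kernel is $P_\beta(\sigma,\tau)\propto e^{-\beta\tilde H(\sigma,\tau)}$, where
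\begin{equation}
\tilde H(\sigma,\tau)=-\tfrac12\ip{\sigma}{J\tau}-\tfrac12\sum_xq_x\sigma_x\tau_x .
\end{equation}
It is reversible with respect to $\pi_\beta(\sigma)\propto\sum_\tau e^{-\beta\tilde H(\sigma,\tau)}$. Under a schedule $(\beta_t)_{t\ge1}$, the step from $\sigma_{t-1}$ to $\sigma_t$ uses $P_{\beta_t}$. We set $\beta_0=0$, and \emph{$\sigma_0$ is uniform on $\Omega$ unless stated otherwise}.

Let $\lambda$ be the largest eigenvalue of $-J$. The pinning condition of Okuyama et al.\ \cite{osky} asks that, for some $V'\subset V$,
\begin{equation}\label{pin}
q_x\ge\sum_{y\in V}|J_{x,y}|-\frac12\sum_{y\in V'}|J_{x,y}|\quad[x\in V'],\qquad q_x\ge\frac\lambda2\quad[x\notin V'].
\end{equation}
Under \eqref{pin}, Fukushima-Kimura, Handa, Kamakura, Kamijima, Kawamura and Sakai \cite[Theorem~3.2]{main} proved that $\pi_\beta$ tends to the uniform law on $\GS$ as $\beta\to\infty$, and that so does the law of $\sigma_t$ if
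\begin{equation}\label{Gamma}
\beta_t=\frac{\log t}{\Gamma},\qquad \Gamma=\sum_x\Big(q_x+\sum_y|J_{x,y}|\Big).
\end{equation}
Their Remark~3.3 raises two questions: whether $\Gamma$ is optimal, and how close to the ground-state energy a faster schedule can get. Their Table~1 also shows the SCA with $q_x=\lambda/2$ losing to the Glauber dynamics on max-cut for an Erd\H os--R\'enyi graph. We study both questions on this benchmark.

For max-cut, $J=-A$, where $A$ is the adjacency matrix. The cut defined by $\sigma$ has $(|E|-H(\sigma))/2$ edges, so $-H/2$ is its advantage over a random cut. Given $K\ge2$, we call $G$ \emph{$K$-pseudorandom with density $p\in(0,1-1/K]$} if, with $d=pn$,
\begin{equation}\label{pseudo}
\min_x\deg x\ge\tfrac23d,\qquad \|W\|\le K\sqrt d,\qquad\text{where}\quad W=A-p(\one\one^\top-I).
\end{equation}
For suitable $K$, this holds with high probability for $G(n,p)$ when $np/\log n\to\infty$ and $p$ stays away from $1$ \cite{lr}. It also holds for $d$-regular graphs with $d\le n/2$ whose nontrivial eigenvalues are $O(\sqrt d)$, such as non-bipartite Ramanujan graphs. For large $d$, the ground-state energy of such a graph is of order $-n\sqrt d$. We prove the following for these graphs.
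\begin{enumerate}
\item[(i)] Let $d$ be large and assume \eqref{pin}. Under every non-decreasing schedule, and for every $T\ge d$, the energy stays above $-Cn\log T$ up to time $T$ with probability at least $1-1/T$. A site-independent pinning either obeys the same bound or fails to converge to $\GS$ (Theorem~\ref{thm:limit}). For $q_x\ge\lambda/2$ there is a version for all dense graphs (Theorem~\ref{thm:dense}).
\item[(ii)] Let $p$ be fixed and $1\ll\log T\le n^{1/10}$. With site-independent pinning at least $\lambda/2$, the lowest energy reachable in $T$ steps is $-(1-p+o(1))\,n\log T$, even if the temperature and the pinning are chosen adaptively. The schedule $\beta_t=(2/\lambda)\log t$ attains it (Theorem~\ref{thm:sharp}).
\item[(iii)] Let $p$ be fixed and $q_x=\lambda/2$. The critical constant in \eqref{Gamma} is $(1+o(1))\,\Gamma/12$ (Theorem~\ref{thm:twelve}).
\end{enumerate}
By (i), the SCA needs $e^{\Omega(\sqrt d)}$ steps to reach a fixed fraction of the ground-state energy. This is $e^{\Omega(\sqrt n)}$ for fixed $p$, where (i) is tight up to constants (Theorem~\ref{thm:attain}). In contrast, the Glauber dynamics reaches such a fraction in $n$ steps, and the $\vep$-SCA of \cite{main} does so in $O(\sqrt d)$ steps (Proposition~\ref{prp:others}).

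The heuristic behind (i) and (ii) is short. A typical spin flips about once in $e^{\beta q}$ steps, so only $\beta\lesssim(\log T)/q$ is usable, and there the equilibrium energy is about $-\beta nd(1-p)/2$. The work lies in excluding undershoots of equilibrium, collective oscillations, and avalanches started by spins with atypical fields. For (i), we do this with an inequality for annealed densities that assumes nothing about mixing (Proposition~\ref{prp:density}).

The closest earlier work is by Fukushima-Kimura and Sakai \cite{fs}. They obtain optimal finite-horizon convergence exponents for the SCA from the theory of Cot and Catoni \cite{cc}, refine \eqref{pin}, and find the pinning threshold of the antiferromagnetic complete graph. Their rates concern a fixed instance as $T\to\infty$, with constants depending on $|\Omega|$, whereas (i) and (ii) are uniform in $n$. The slowing effect of pinning, and oscillations below $\lambda/2$, were described on the basis of simulations in \cite{fkks}. Time lower bounds for single-site annealing are known for matchings \cite{sh} and independent sets \cite{cmrw}. The target energy in our lower bound is one that single-site dynamics reaches easily.

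We write $|v|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mP_0,\mE_0$ for the uniform law on $\Omega$ and its expectation. Constants $c,C>0$ may change from line to line. They are absolute in Lemma~\ref{lem:mgf} and Proposition~\ref{prp:density}, and otherwise depend only on the fixed parameters of each statement.

\section{Lower bounds for monotone schedules}

In this section we prove (i). We compare the annealed chain with $\mP_0$ while it is hot, and then show that little happens once it is cold.

We use the decoupling inequality \cite[Theorem~6.1.1]{v}. If $\xi$ has independent centred coordinates, $\xi'$ is an independent copy and $B$ has zero diagonal, then $\mE e^{\ip{\xi}{B\xi}}\le\mE e^{4\ip{\xi}{B\xi'}}$. When each coordinate takes values in an interval of length $2$, Hoeffding's lemma turns this into
\begin{equation}\label{dec}
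\mE e^{\ip{\xi}{B\xi}}\le\mE e^{8|B\xi|^2}\qquad(B\text{ symmetric}).
\end{equation}
The next lemma is a one-sided form of the Hanson--Wright bound.

\begin{lem}\label{lem:mgf}
If $B$ is symmetric and $B\preceq\frac25I$, then $\log\mE_0e^{\ip{\sigma}{B\sigma}}\le\tr B+C\|B\|_F^2$.
\end{lem}

\begin{proof}
For $0\preceq B'\prec\frac12I$, Gaussian linearization and $\cosh z\le e^{z^2/2}$ give $\mE_0e^{\ip{\sigma}{B'\sigma}}\le\det(I-2B')^{-1/2}$. Split $B=B_1+B_2+B_3$ according to whether the eigenvalues are above, inside or below $[-\frac1{100},\frac1{100}]$. Then $\ip{\sigma}{B_3\sigma}\le0\le\tr B_3+100\|B\|_F^2$. Also $\tr B_1\ge0$ and
\[
\mE_0e^{\frac65\ip{\sigma}{B_1\sigma}}\le5^{\operatorname{rank}B_1}\le e^{C\|B\|_F^2}.
\]
The off-diagonal part $B_4$ of $6B_2$ has norm at most $0.12$. By \eqref{dec},
\[
\mE_0e^{6\ip{\sigma}{B_2\sigma}}\le e^{6\tr B_2}\det(I-16B_4^2)^{-1/2}\le e^{6\tr B_2+C\|B\|_F^2}.
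\]
H\"older's inequality with exponents $\frac65$ and $6$ finishes the proof.
\end{proof}

The following proposition holds for general couplings. It transfers large deviation bounds from $\mP_0$ to the chain, however many steps have been made.

\begin{prp}\label{prp:density}
Let $Q=\operatorname{diag}(q_x)$, and suppose that $q>0$, $R\ge1$ and $\mu\ge0$ satisfy
\begin{equation}\label{hyp}
\min_xq_x\ge q,\qquad\|J\|\le4q,\qquad\|J\|_F\le Rq,\qquad J+J(2Q)^{-1}J\preceq\mu I.
\end{equation}
For every non-decreasing schedule, every $t$ with $\beta_t\mu\le\frac1{10}$ and every $\Lambda\subset\Omega$,
\begin{equation}\label{density}
\mP(\sigma_t\in\Lambda)\le e^{CR^2(1+\beta_tq)}\,\mP_0(\Lambda)^{c/(1+\beta_tq)}.
\end{equation}
In particular, there is an absolute constant $C_1$ such that, if $T\ge3$, $L=\log T$, $80L\mu\le q$ and $\beta_tq\le8L$, then
\begin{equation}\label{transfer}
\mP_0(\Lambda)\le e^{-C_1R^2L^2}\quad\Longrightarrow\quad\mP(\sigma_t\in\Lambda)\le\tfrac12T^{-3}.
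\end{equation}
\end{prp}

\begin{proof}
The implication \eqref{transfer} is immediate from \eqref{density}. Throughout, $\beta\mu\le\frac1{10}$ and $u=\beta q$. The measure $\pi_\beta$ is proportional to $w_\beta=e^{\ell_\beta}$, where
\[
\ell_\beta(\sigma)=\sum_x(\log\cosh z_x-\log\cosh z_x^0),\qquad z_x=\tfrac\beta2(q_x+a_x(\sigma)),\quad z_x^0=\tfrac\beta2q_x.
\]

\emph{Step 1: a quadratic bound on $\ell_\beta$.} The function $\log\cosh\sqrt{\,\cdot\,}$ is concave. Hence, for $z_0>0$,
\[
\Delta(z,z_0):=\log\cosh z_0+\frac{\tanh z_0}{2z_0}(z^2-z_0^2)-\log\cosh z\ge0 .
\]
It follows that $\ell_\beta(\sigma)=\ip{\sigma}{B\sigma}-\sum_x\Delta(z_x,z_x^0)\le\ip{\sigma}{B\sigma}$, where the symmetric matrix $B$ is defined by
\[
\ip{v}{Bv}=\frac\beta2\sum_x(\tanh z_x^0)\,y_x,\qquad y_x=v_x(Jv)_x+\frac{(Jv)_x^2}{2q_x}.
\]
We have $\sum_xy_x\le\mu|v|^2$ and $y_x\ge-q_xv_x^2/2$. Since $1-\tanh z_x^0=2\phi(\beta q_x)$ and $\max_{s\ge0}s\phi(s)<0.28$,
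\[
\ip{v}{Bv}\le\frac{\beta\mu}2|v|^2+\frac12\sum_x\beta q_x\phi(\beta q_x)v_x^2\le\frac15|v|^2 .
\]
Moreover, $\tr B\le uR^2/4$ and $\|B\|_F\le\frac32uR$. Lemma~\ref{lem:mgf} gives
\begin{equation}\label{Bmgf}
\log\mE_0e^{\theta\ip{\sigma}{B\sigma}}\le C(\theta u+\theta^2u^2)R^2\qquad(0\le\theta\le2).
\end{equation}
We also record that
\begin{equation}\label{small}
\max_x|r_x|\le\frac1{50q}\quad\Longrightarrow\quad\mE_0\exp\sum_x\Big(r_xa_x+\frac{a_x^2}{50q^2}\Big)\le e^{CR^2}.
\end{equation}
Indeed, the matrix of this quadratic form has norm at most $\frac25$, trace at most $R^2$ and Frobenius norm at most $R$.

\emph{Step 2: dependence on the temperature.} For a large absolute constant $u_0\ge48$, let
\[
\gamma(\beta)=\frac1{100u_0q}\quad[u\le u_0],\qquad\gamma(\beta)=\beta-\frac{24}q\quad[u>u_0].
\]
We claim that
\begin{equation}\label{key}
\mE_0\exp\big(\ell_\beta-\gamma(\beta)\,\partial_\beta\ell_\beta\big)\le e^{CR^2}.
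\end{equation}

Suppose first that $u\le u_0$. Then $\partial_\beta\ell_\beta=\sum_x(k(q_x+a_x)-k(q_x))$, where $k(y)=\frac y2\tanh\frac{\beta y}2$ satisfies $|k'|\le1$ and $|k''|\le\beta$. By Taylor's formula, $-2\gamma\partial_\beta\ell_\beta$ is at most a form of the type in \eqref{small}. The claim follows from the Cauchy--Schwarz inequality and \eqref{Bmgf}.

Now let $u>u_0$ and $\vartheta=24/u\le\frac12$. Put $S(z)=\log\cosh z-z\tanh z$, so that
\[
\ell_\beta-\gamma\partial_\beta\ell_\beta=\vartheta\ell_\beta+(1-\vartheta)\sum_x\big(S(z_x)-S(z_x^0)\big).
\]
The function $S$ is even and decreases from $0$ to $-\log2$ on $[0,\infty)$. There, $S+\log2$, $|S'|$ and $|S''|$ are at most $Ce^{-z}$. For $z_0\ge u/2$ and all real $z$,
\begin{equation}\label{Sbound}
S(z)-S(z_0)\le\vartheta\Delta(z,z_0)+S'(z_0)(z-z_0)+Ce^{-z_0/2}(z-z_0)^2 .
\end{equation}
For $z\ge z_0/2$ this is Taylor's formula. For $z<z_0/2$ all three terms on the right are nonnegative. If $z\le-z_0/2$, the last term exceeds the left side. If $|z|<z_0/2$, then
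\[
\Delta(z,z_0)\ge\frac{(z_0-|z|)^2}{2z_0}-\log2\ge\frac{z_0}8-\log2,
\]
so $\vartheta\Delta\ge\frac32-\frac12\log2>\log 2$, which again exceeds the left side.

The terms $\vartheta\Delta$ in \eqref{Sbound} are absorbed by those in $\vartheta\ell_\beta$. As $z_x-z_x^0=\beta a_x/2$, we get
\[
\ell_\beta-\gamma\partial_\beta\ell_\beta\le\vartheta\ip{\sigma}{B\sigma}+\sum_x\big(r_xa_x+C\beta^2e^{-u/4}a_x^2\big),\qquad|r_x|\le C\beta e^{-u/2}.
\]
If $u_0$ is large enough, \eqref{small} applies to twice the last sum. Since $\vartheta u=24$, Cauchy--Schwarz and \eqref{Bmgf} prove \eqref{key}.

\emph{Step 3: a norm that hardly grows.} Let $\alpha(\beta)=\frac12\exp(-\int_0^\beta db/\gamma(b))$. Then $c/(1+u)\le\alpha(\beta)\le C/(1+u)$. For $f\ge0$ on $\Omega$, define
\[
N_\beta(f)=\|fw_\beta^{-\alpha}\|_{L^r(\mP_0)}=\mE_0\big[(f/w_\beta)^r\,w_\beta\big]^{1/r},\qquad\alpha=\alpha(\beta),\quad r=\frac1{1-\alpha}.
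\]
If $f$ is the density of a law with respect to $\mP_0$, then by reversibility one step of $P_\beta$ replaces $f/w_\beta$ by $P_\beta(f/w_\beta)$. This does not increase $N_\beta$.

Next, let $\beta<\beta'$ and $\alpha'=\alpha(\beta')$. By H\"older's inequality,
\[
N_{\beta'}(f)\le N_\beta(f)\Big(\mE_0\exp\frac{\alpha\ell_\beta-\alpha'\ell_{\beta'}}{\alpha-\alpha'}\Big)^{\alpha-\alpha'}.
\]
Since $\alpha(b)=-\gamma(b)\dot\alpha(b)$,
\[
\frac{\alpha\ell_\beta-\alpha'\ell_{\beta'}}{\alpha-\alpha'}=\int_\beta^{\beta'}\big(\ell_b-\gamma(b)\partial_b\ell_b\big)\,\frac{-\dot\alpha(b)\,db}{\alpha-\alpha'},
\]
which is an average against a probability measure. Jensen's inequality and \eqref{key} give $N_{\beta'}(f)\le N_\beta(f)e^{CR^2(\alpha-\alpha')}$.

Let $f_t$ be the density of $\sigma_t$. We have $N_0(f_0)=1$, and the exponents telescope, so $N_{\beta_t}(f_t)\le e^{CR^2}$. With $\alpha=\alpha(\beta_t)$, two more applications of H\"older's inequality yield
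\[
\mP(\sigma_t\in\Lambda)\le e^{CR^2}\,\mE_0[w_{\beta_t};\Lambda]^{\alpha}\le e^{CR^2}\big(\mE_0[w_{\beta_t}^2]\,\mP_0(\Lambda)\big)^{\alpha/2}.
\]
Now \eqref{Bmgf} with $\theta=2$ gives \eqref{density}.
\end{proof}

From now on $J=-A$. For a pseudorandom graph, put $e=\one/\sqrt n$, $M=\ip{\one}{\sigma}$ and $X=\frac12\ip{\sigma}{W\sigma}$. Then $A=d\,ee^\top+W-pI$, and \eqref{pseudo} gives
\begin{equation}\label{basic}
H=X+\tfrac p2(M^2-n),\qquad|X|\le\tfrac K2n\sqrt d,\qquad|\lambda-d|\le C\sqrt d,\qquad|A\one-d\one|\le C\sqrt{dn}.
\end{equation}

\begin{thm}\label{thm:limit}
For every $K$ there are $C$ and $d_0$ such that the following hold for every $K$-pseudorandom graph with $d\ge d_0$ and every non-decreasing schedule.
\begin{enumerate}
\item[(i)] If the pinning satisfies \eqref{pin}, or if $q_x\ge d/2-3K\sqrt d$ for all $x$, then for every $T\ge d$,
\[
\mP\Big(\min_{t\le T}H(\sigma_t)\ge-Cn\log T\Big)\ge1-\frac1T .
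\]
\item[(ii)] If $q_x=q<d/2-3K\sqrt d$ for all $x$, then $\mP(\sigma_t\in\GS)$ does not tend to $1$ as $t\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Condition \eqref{pin} implies $q_x\ge\frac12\min\{\lambda,\deg x\}$. By \eqref{pseudo} and \eqref{basic}, both hypotheses therefore imply
\[
\min_xq_x\ge\frac d3,\qquad\ip{e}{(2Q)^{-1}e}=\frac1n\sum_x\frac1{2q_x}\le\frac1d+\frac C{d^{3/2}} .
\]
Up to a matrix of norm $O(\sqrt d)$, the matrix $J+J(2Q)^{-1}J$ equals $(d^2\ip{e}{(2Q)^{-1}e}-d)\,ee^\top$. Thus \eqref{hyp} holds with
\begin{equation}\label{param}
q=d/3,\qquad R^2=12n/d,\qquad\mu=C\sqrt d .
\end{equation}
Let $L=\log T$. We may assume $L\le c\sqrt d$ for a small $c$, since otherwise the assertion follows from \eqref{basic}. Let $t_*$ be the last $t\in[0,T]$ with $\beta_tq\le8L$.

\emph{The hot phase.} Lemma~\ref{lem:mgf} with $B=-\frac L{2d}W$ gives
\[
\mP_0(X<-C_2nL)\le e^{-(C_2-C)nL^2/d}.
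\]
Also $\mP_0(|M|>n/30)\le2e^{-n/1800}$. If $C_2$ is large and $c$ is small, \eqref{transfer} applies to both events. So, outside an event of probability $(T+1)T^{-3}$,
\begin{equation}\label{hot}
X(\sigma_t)\ge-C_2nL\quad\text{and}\quad|M(\sigma_t)|\le n/30\qquad\text{for all }t\le t_* .
\end{equation}

\emph{The cold phase.} Realize the chain with independent uniform variables $U_{x,t}$, so that $x$ flips at step $t$ when $U_{x,t}$ is below its flip probability. Let $Z$ be the union of
\[
\{x:|(W\sigma_{t_*})_x|>d/30\}\qquad\text{and}\qquad\{x:U_{x,t}\le T^{-4}\text{ for some }t\le T\}.
\]
The first set has at most $900K^2n/d$ elements. By Markov's inequality, the second has at most $n/d$ elements outside an event of probability $dT^{-3}\le T^{-2}$. Assume this bound and \eqref{hot}. The total failure probability is at most $1/T$.

For $x\notin Z$ we have $|(A\sigma_{t_*})_x|\le d/12$. At a step $t>t_*$, a spin whose field has modulus at most $d/6=q/2$ flips with probability at most $e^{-4L}=T^{-4}$. Hence $x\notin Z$ can flip only after more than $d/24$ of its neighbours have flipped since time $t_*$.

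Let $D$ be the set of vertices that flip during $(t_*,T]$. If $Z$ is empty, so is $D$. Otherwise, suppose that $|D\setminus Z|\ge|Z|$. Let $Z'$ consist of $Z$ and the first $|Z|$ vertices of $D\setminus Z$ to flip, with ties broken arbitrarily. Then $Z'$ spans at least $|Z'|d/48$ edges. By \eqref{pseudo}, twice the number of these edges is at most
\[
p|Z'|^2+K\sqrt d\,|Z'|\le(C+K\sqrt d)|Z'|,
\]
a contradiction for large $d$. Therefore $|D|\le2|Z|\le Cn/d$, and for $t_*<t\le T$,
\[
|X(\sigma_t)-X(\sigma_{t_*})|\le2\|W\|\sqrt{n|D|}\le Cn .
\]
Together with \eqref{hot} and $H\ge X-d/2$, this proves (i).

(ii) For site-independent pinning $q$, put
\begin{equation}\label{Hhat}
\hat H(\sigma,\tau)=\tilde H(\sigma,\tau)+\frac{qn}2=\frac12\ip{\sigma}{A\tau}+q|D_{\sigma,\tau}|,\qquad U(\sigma)=\min_\tau\hat H(\sigma,\tau),
\end{equation}
where $D_{\sigma,\tau}=\{x:\sigma_x\ne\tau_x\}$. With $m=M(\sigma)/n$ and $m'=M(\tau)/n$,
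\begin{equation}\label{mf}
\Big|\frac12\ip{\sigma}{A\tau}-\frac{dn}2mm'\Big|\le Kn\sqrt d,\qquad|D_{\sigma,\tau}|\ge\frac n2|m-m'| .
\end{equation}
A ground state $\sigma$ has $H(\sigma)\le0$, and so $|m|\le\frac14$ for large $d$. Since $mm'\ge-|m||m-m'|$,
\[
U(\sigma)\ge\frac{dn}2\min\Big\{0,\frac{2q}d-\frac12\Big\}-Kn\sqrt d>\frac{dn}2\Big(\frac{2q}d-1\Big)+Kn\sqrt d\ge\hat H(\one,-\one).
\]
Thus a minimizer $\sigma^*$ of $U$ is not a ground state. The measure $\hat w_\beta(\sigma)=\sum_\tau e^{-\beta(\hat H(\sigma,\tau)-\min\hat H)}$ is invariant for $P_\beta$ and non-increasing in $\beta$, with $\hat w_0=2^n$. By induction, the law of $\sigma_t$ is at least $4^{-n}\hat w_{\beta_t}$. Hence $\mP(\sigma_t=\sigma^*)\ge4^{-n}$ for all $t$.
\end{proof}

For dense graphs, pseudorandomness can be dropped, at the price of restricting $T$ in terms of the ratio of the extreme eigenvalues.

\begin{thm}\label{thm:dense}
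For every $\rho>0$ there are $C$ and $n_0$ with the following property. Let $G$ have $n\ge n_0$ vertices and at least $\rho n^2$ edges, let $-\nu$ be the least eigenvalue of $A$, and let $q_x\ge\lambda/2$ for all $x$. Then, for every non-decreasing schedule and $n\le T\le e^{\lambda/(320\nu)}$,
\[
\mP\Big(\min_{t\le T}H(\sigma_t)\ge-Cn\log T\Big)\ge1-\frac1T .
\]
\end{thm}

\begin{proof}
We have $2\rho n\le\lambda\le n$ and $J+J(2Q)^{-1}J\preceq J+J^2/\lambda\preceq2\nu I$. So \eqref{hyp} holds with $q=\lambda/2$, $R^2=2/\rho$ and $\mu=2\nu$, and $L=\log T$ satisfies $80L\mu\le q$.

If $L>c\sqrt n$, then $\nu\le n/L\le L/c^2$, and the bound $H\ge-\nu n/2$ suffices. Otherwise, Lemma~\ref{lem:mgf} with $B=\frac L{2n}J$ and Hoeffding's inequality give
\[
\mP_0(H<-C_2nL)\le e^{-(C_2-C)L^2},\qquad\mP_0(|A\sigma|_\infty>q/2)\le2ne^{-\rho^2n/8}.
\]
By \eqref{transfer}, the chain avoids both events while $\beta_tq\le8L$, except with probability $(T+1)T^{-3}$. After that, no spin flips before time $T$, except with probability $nT\cdot T^{-4}\le T^{-2}$.
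\end{proof}

\begin{rmk}
(i) The concavity used in Step~1 is the Kearns--Saul inequality \cite{ks}. For $q_x=q$, it produces the matrix $J+J^2/(2q)$, whose eigenvalue at $-\lambda$ is non-positive exactly when $q\ge\lambda/2$. This is how the condition for convergence enters the lower bound.

(ii) Estimates of annealed densities in $L^r$ go back to Holley and Stroock \cite{hs}, where they are driven by functional inequalities. Step~3 uses none. It lets $r-1$ decay like $1/\beta$, which pays for any amount of cooling.
\end{rmk}

\section{The sharp energy law on dense graphs}

In this section we find the constant in front of $n\log T$ and allow arbitrary adaptive schedules. The proof follows a few linear and quadratic statistics of the spins, using the next lemma.

\begin{lem}\label{lem:track}
Let $(Y_t)$ be adapted to $(\mathcal F_t)$, let $\zeta$ be a stopping time, and let $\theta,b>0$. Suppose that $\mE\cosh\theta Y_0\le e^b$ and that, on $\{t\le\zeta\}$,
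\[
Y_t=\rho_tY_{t-1}+\Delta_t,\qquad|\rho_t|\le1-k_t,\qquad\mE[e^{\pm\theta\Delta_t}\mid\mathcal F_{t-1}]\le e^{bk_t},
\]
where $\rho_t$ and $k_t\in[0,1]$ are $\mathcal F_{t-1}$-measurable. Then
\[
\mP\Big(\max_{t\le T\wedge\zeta}|Y_t|>s\Big)\le2(T+1)e^{b-\theta s}.
\]
If the $k_t$ are deterministic, then also $\mE[\cosh\theta Y_T;\,T\le\zeta]\le e^b$.
\end{lem}

\begin{proof}
On $\{t\le\zeta\}$, convexity of $\log\cosh$ and the arithmetic--geometric mean inequality give
\[
\mE[\cosh\theta Y_t\mid\mathcal F_{t-1}]\le(\cosh\theta Y_{t-1})^{1-k_t}e^{bk_t}\le(1-k_t)\cosh\theta Y_{t-1}+k_te^b .
\]
The second assertion follows by induction. The first is the maximal inequality for the nonnegative supermartingale $\cosh\theta Y_{t\wedge\zeta}+(T-t)e^b$, $t\le T$.
\end{proof}

\begin{thm}\label{thm:sharp}
Fix $p$ and $K$. Let $G=G_n$ be $K$-pseudorandom with density $p$, and let $T=T_n\to\infty$ with $\log T\le n^{1/10}$.
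\begin{enumerate}
\item[(i)] Suppose that step $t$ uses an inverse temperature $\beta_t\ge0$ and a site-independent pinning $q_t\ge\lambda/2$, both arbitrary functions of the past. For every $\eta>0$,
\[
\mP\Big(\min_{t\le T}H(\sigma_t)\ge-(1-p+\eta)\,n\log T\Big)\to1 .
\]
\item[(ii)] If $q_t=\lambda/2$ and $\beta_t=(2/\lambda)\log t$, then $H(\sigma_T)/(n\log T)\to-(1-p)$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=\log(nT)$, so that $L^4/\sqrt n\to0$. All error terms below are uniform over the steps considered. Define
\[
B_1=W/n,\qquad B_2=(W^2-\operatorname{diag}W^2)/n^{3/2}.
\]
These matrices have zero diagonal and norm at most $C/\sqrt n$. Let $\mathcal V$ consist of $e$ and the normalized nonzero projections onto $e^\perp$ of $B_1\one$, $B_2\one$ and the columns of $W$. Let $\zeta$ be the first time at which $|\ip{v}{\sigma_t}|>C_*L$ for some $v\in\mathcal V$. The constant $C_*$ is chosen in Step~2, and only constants written $C'$ depend on it.

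\emph{Step 1: one update.} Consider a step $t\le\zeta$ from $\sigma$ to $\tau$, with parameters $\beta$ and $q$. Put $u=\beta(q+p)$ and $y=pM\one+W\sigma$. The spin at $x$ flips with probability $\phi(u-\beta\sigma_xy_x)$, and
\begin{equation}\label{good}
|M|+|y|_\infty\le C'L\sqrt n,\qquad|\ip{B_i\one}{\sigma}|\le C'L .
\end{equation}
If $u>4L$, every flip probability is at most $e^{-3L}$. We replace all such steps by idle steps. This changes the trajectory up to time $T\wedge\zeta$ with probability at most $nTe^{-3L}\to0$.

In the remaining steps, $\beta\le CL/n$ and $\beta|y|_\infty\to0$. Put
\[
\delta=\phi(u),\qquad\kappa=2\delta,\qquad\chi=\kappa(1-\delta)\beta,
\]
and set $\delta=\kappa=\chi=0$ in an idle step. Every flip probability is at most $\kappa$. Since $|\phi''|\le\phi$, the conditional mean of $\tau$ is
\begin{equation}\label{mean}
\bar\tau=(1-\kappa)\sigma-\chi y+r,\qquad|r|\le C\sqrt n\,\kappa\beta^2|y|_\infty^2=o(\kappa).
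\end{equation}

The vector $\xi=\tau-\bar\tau$ has conditionally independent centred coordinates, with $|\xi_x|\le2$ and variance at most $4\kappa$. Hence $\mE e^{\ip{v}{\xi}}\le e^{O(\kappa)}$ for vectors $v$ of bounded norm. For $B\in\{B_1,B_2\}$, the variable $|B\xi|^2$ is at most $C$ and has mean at most $C\kappa$. By \eqref{dec}, $\mE e^{\pm\theta\ip{\xi}{B\xi}}\le e^{C_\theta\kappa}$ for fixed $\theta$. As $|B\bar\tau|\le C$, Cauchy--Schwarz gives
\begin{equation}\label{noise}
\mE e^{\pm\theta\ip{v}{\xi}}\le e^{C_\theta\kappa}\quad(v\in\mathcal V),\qquad\mE e^{\pm\theta(\ip{\tau}{B\tau}-\ip{\bar\tau}{B\bar\tau})}\le e^{C_\theta\kappa}.
\end{equation}
The same bounds hold for $\tau=\sigma_0$, with $\bar\tau=0$ and $\kappa=1$.

\emph{Step 2: linear statistics.} For $v\in\mathcal V$, \eqref{mean} gives
\[
\ip{v}{\bar\tau}=(1-s)\ip{v}{\sigma}+h,\qquad|h|\le C\chi n+\kappa,
\]
where $s=\kappa$ if $v\perp e$, and $s=\kappa+\chi pn$ if $v=e$. The pinning condition enters through
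\[
\chi pn\le(4+o(1))\,u\,\phi(u)(1-\phi(u))\le0.9,
\]
which holds because $\max_uu\phi(u)(1-\phi(u))<0.224$. Thus $s\le1.9$ and $|1-s|\le1-s/20$. Also $|h|\le CLs$ in general, and $|h|\le Cs$ if $v=e$.

Write $\ip{v}{\sigma_t}=z_t+Y_t$, where $z_0=0$ and $z_t=(1-s_t)z_{t-1}+h_t$. By induction $|z_t|\le CL$, and $|z_t|\le C$ if $v=e$. By \eqref{noise}, Lemma~\ref{lem:track} applies to $Y_t$ with $\theta=1$ and $k_t=s_t/20$. A union bound over the at most $n+3$ vectors shows that $|Y_t|\le2L$ for all $v$ and all $t\le T\wedge\zeta$, with probability tending to $1$. For large $C_*$, it follows that $\mP(\zeta>T)\to1$. For deterministic schedules, the second part of the lemma also shows that $M(\sigma_T)/\sqrt n$ is bounded in probability.

\emph{Step 3: quadratic statistics.} Let $B\in\{B_1,B_2\}$ and $Z_t=\ip{\sigma_t}{B\sigma_t}$. As $B$ has zero diagonal, $\ip{\tau}{B\tau}$ has conditional mean $\ip{\bar\tau}{B\bar\tau}$. Expand this using \eqref{mean}. The terms containing $r$ are $o(\kappa)$, and by \eqref{good},
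\[
\chi^2|\ip{y}{By}|+\chi|M\ip{B\one}{\sigma}|\le C'\kappa L^4/\sqrt n=o(\kappa).
\]
Put $k=1-(1-\kappa)^2=4\delta(1-\delta)$. Then $k\ge\kappa$ and $2\chi=k\beta$, so
\[
\ip{\bar\tau}{B\bar\tau}=(1-k)\ip{\sigma}{B\sigma}+k\,b,\qquad b=-(1-\kappa)\beta\ip{B\sigma}{W\sigma}+o(1).
\]
In an idle step we take $b=0$. Write
\[
Z_t=\sum_{s\le t}\omega_{s,t}b_s+Y_t,\qquad\omega_{s,t}=k_s\prod_{s<s'\le t}(1-k_{s'}),\qquad\sum_s\omega_{s,t}\le1 .
\]
By \eqref{noise}, Lemma~\ref{lem:track} applies to $Y_t$ for every fixed $\theta$. Therefore $\max_{t\le T}|Y_t|=o(\log T)$ in probability.

For $B=B_2$ we have $|b|\le CL$. So, with probability tending to $1$, for all $t\le T$,
\[
|W\sigma_t|^2=\|W\|_F^2+O(Ln^{3/2})=(1+o(1))\,p(1-p)n^2 .
\]
Here we used $\|W\|_F^2=(1-2p)\ip{\one}{A\one}+p^2n(n-1)$ and \eqref{basic}. For $B=B_1$ we have $Z_t=2X(\sigma_t)/n$, and in the non-idle steps,
\begin{equation}\label{target}
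b=-(1+o(1))(1-\kappa)\frac{pn}{q+p}(1-p)\,u+o(1)\ge-(2+o(1))(1-p)\,u-o(1).
\end{equation}
Since $\omega_{s,t}\le k_s\le4e^{-u_s}$,
\[
\sum_{s\le t}\omega_{s,t}u_s\le\log T+4\sum_{s\le T}e^{-u_s}(u_s-\log T)_+\le\log T+2 .
\]
Hence $X(\sigma_t)\ge-(1-p+o(1))\,n\log T$ for all $t\le T$. As $H\ge X-pn/2$, this proves (i).

For (ii), we have $u_t=\log t+o(1)$, so no step is idle and $k_t\ge c/t$. For fixed $\eta\in(0,1)$, the total weight $\sum_s\omega_{s,T}$ of the steps $s>T^{1-\eta}$ is therefore $1-o(1)$. By \eqref{target}, these steps have $b_s\le-(2-o(1))(1-p)(1-\eta)\log T$, and all others have $b_s\le o(1)$. Thus $X(\sigma_T)\le-(1-p-o(1))\,n\log T$. Finally, $H(\sigma_T)-X(\sigma_T)$ is $O(n)$ in probability by Step~2.
\end{proof}

\begin{rmk}
The proof of (ii) applies to any deterministic non-decreasing schedule such that, for each $\eta>0$, the sum of $e^{-u_t}$ over the steps $t\le T$ with $u_t\ge(1-\eta)\log T$ tends to infinity. This includes exponential schedules with $u_1\le1$, $u_T\ge\log T$ and $\log(u_T/u_1)=T^{o(1)}$. In the range of Theorem~\ref{thm:sharp}, exponential cooling can thus match logarithmic cooling to first order, but cannot beat it.
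\end{rmk}

\section{The critical cooling constant}

In this section we let $t\to\infty$ on a fixed large graph. As in Hajek's theory \cite{h}, the critical constant is the depth of a trap. The relevant trap here is the oscillation between $\one$ and $-\one$, which survives at $q=\lambda/2$. The convergence half uses the path argument of \cite{hs}, adapted to negative eigenvalues.

\begin{thm}\label{thm:twelve}
Fix $p$, $K$ and $\eta\in(0,1)$. Let $G$ be $K$-pseudorandom with density $p$ and $n$ large enough. Let $q_x=\lambda/2$ and $\beta_t=(\log t)/\Gamma'$ with $\Gamma'>0$, and let $\sigma_0$ have any law.
\begin{enumerate}
\item[(i)] If $\Gamma'\ge(1+\eta)\Gamma/12$, the law of $\sigma_t$ converges to the uniform law on $\GS$.
\item[(ii)] If $\Gamma'\le(1-\eta)\Gamma/12$, then with positive probability $\sigma_t\notin\GS$ for all large $t$.
\end{enumerate}
\end{thm}

\begin{proof}
Constants $c_G,C_G$ may depend on $G$ and $\Gamma'$. We have $\Gamma=n\lambda/2+2|E|=(\frac32+o(1))pn^2$. In the notation of \eqref{Hhat} and \eqref{mf},
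\begin{equation}\label{land}
\hat H(\sigma,\tau)=\frac\Gamma3\Big(mm'+\frac{|D_{\sigma,\tau}|}n+o(1)\Big).
\end{equation}
Since $mm'+|m-m'|/2\ge0$, we have $\min\hat H\ge-o(\Gamma)$.

(i) Fix $\sigma^\circ$ with $|M(\sigma^\circ)|\le1$. Every $\sigma$ is joined to $\sigma^\circ$ by a path whose steps all have $\hat H\le(1+o(1))\Gamma/12$. If $|m|\le\frac12$, use single flips within $\{|m|\le\frac12\}$. If $m>\frac12$, first jump to $-\one$, and then to a configuration whose magnetization is the largest possible value not exceeding $\frac12$. For both jumps, the bracket in \eqref{land} is at most $\frac14+o(1)$. The case $m<-\frac12$ is symmetric. By adding the loop at $\sigma^\circ$ if necessary, we make the length even.

Along these paths, each step $(\sigma',\sigma'')$ satisfies
\[
\pi_\beta(\sigma)\le2^ne^{\beta\Lambda}\pi_\beta(\sigma')P_\beta(\sigma',\sigma''),\qquad\Lambda=(1+\eta/2)\Gamma/12 .
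\]
Let $f$ be an eigenfunction of $P_\beta$ with mean $0$, norm $1$ in $L^2(\pi_\beta)$ and eigenvalue $s\rho$, where $s=\pm1$ and $\rho\ge0$. Then
\[
\sum_{\sigma',\sigma''}\pi_\beta(\sigma')P_\beta(\sigma',\sigma'')\big(f(\sigma')-sf(\sigma'')\big)^2=2(1-\rho).
\]
Telescoping along the even paths gives
\[
1\le\sum_\sigma\pi_\beta(\sigma)\big(f(\sigma)-f(\sigma^\circ)\big)^2\le C_Ge^{\beta\Lambda}(1-\rho).
\]
Let $x_t$ be the $L^2(\pi_{\beta_t})$-distance from $1$ of the density of $\sigma_t$ with respect to $\pi_{\beta_t}$. As $|\pi_{\beta_t}/\pi_{\beta_{t-1}}-1|\le C_G/t$,
\[
x_t\le\big(1-c_Gt^{-\Lambda/\Gamma'}\big)\big((1+C_G/t)\,x_{t-1}+C_G/t\big).
\]
Since $\Lambda<\Gamma'$, we get $x_t\to0$. By \cite[Theorem~3.2]{main}, $\pi_{\beta_t}$ tends to the uniform law on $\GS$.

(ii) Let $\Sigma=\{|m|\ge\frac12+\frac\eta4\}$. It contains no ground state, because $H>0$ on $\Sigma$. Define the cost of a step as $\hat H(\sigma,\tau)-U(\sigma)\ge0$. A path run after time $t$ has probability at most $e^{-\beta_t\cdot\mathrm{cost}}$.

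By the symmetry of $\hat H$, a path starting at $\pm\one$ and ending with the step $(\sigma,\tau)$ has total cost at least $\hat H(\sigma,\tau)-U(\one)$. Moreover, $U(\one)\le\hat H(\one,-\one)=o(\Gamma)$. If $\sigma\in\Sigma$ has $m>0$ and $\tau\notin\Sigma$, then
\[
mm'+\frac{m-m'}2=\Big(m-\frac12\Big)\Big(m'+\frac12\Big)+\frac14\ge\frac14\Big(1-\frac\eta2\Big).
\]
The case $m<0$ is symmetric. So every path from $\pm\one$ that leaves $\Sigma$ costs at least $\Lambda'=(1-\frac34\eta)\Gamma/12>\Gamma'$.

Two consecutive steps of zero cost lead from $\Sigma$ to $\pm\one$. Indeed, let $m\ge\frac12+\frac\eta4$. Since $|W\sigma|\le Cn$, we have $(A\sigma)_x>\lambda/2$ for all but $O(1)$ vertices. A step of zero cost therefore leads to a configuration $\tau$ that equals $-\one$ outside $O(1)$ vertices. Then $(A\tau)_x\le-\deg x+O(1)<-\lambda/2$ for all $x$, so the next such step leads to $\one$.

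Consequently, there is $k=k(G)$ such that every path of $k$ steps from $\pm\one$ that stays in $\Sigma$ and does not return to $\pm\one$ also costs at least $\Lambda'$. Starting from $\pm\one$ at time $t$, the chain thus returns to $\pm\one$ within $k$ steps, without leaving $\Sigma$, except with probability $C_Gt^{-\Lambda'/\Gamma'}$. Choose $j\ge1$ so that the sum of these bounds over $t\ge j$ is less than $1$. As $\mP(\sigma_j=\one)>0$, the chain stays in $\Sigma$ from time $j$ on with positive probability.
\end{proof}

\section{Comparisons}

We now show that the slowness in Theorem~\ref{thm:limit} is due to the pinning, and that on dense graphs the bound has the right order at all times $T\ge n$. The Glauber dynamics picks $x$ uniformly and flips it with probability $\phi(2\beta a_x)$. The $\vep$-SCA \cite{main} flips the spins independently with probabilities $\vep\phi(\beta a_x)$.

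For independent flips with probabilities $f_x$, we have $\sum_xa_x=-2H$ and
\begin{equation}\label{drift}
\mE[H(\tau)-H(\sigma)\mid\sigma]=2\sum_xa_xf_x+2\sum_{x,y}A_{x,y}\sigma_x\sigma_yf_xf_y .
\end{equation}
For the Glauber dynamics, the last sum is absent. To bound the fields from below, we use the seminorm
\[
F(v)=\frac1{2n}\sum_{x,y}|(Av)_x-(Av)_y| .
\]
On a $K$-pseudorandom graph with large $d$, there is $c_0=c_0(K)>0$ such that
\begin{equation}\label{F}
F(\sigma)\le\sum_x|a_x|,\qquad F(v)\le C\sqrt{dn}\,|v|,\qquad\mE_0F\ge2c_0n\sqrt d .
\end{equation}
The first two bounds follow from $F(v)\le|Av-s\one|_1$, valid for every real $s$. For the third, let $N_{x,y}$ be the number of vertices adjacent to exactly one of $x$ and $y$. The column norms of $W$ give $\deg x\le K^4d$, so $N_{x,y}\le Cd$. By \eqref{basic}, the average of $N_{x,y}$ over all pairs is
\[
2n^{-2}\sum_z\deg z\,(n-\deg z)=2d(1-p)+O(\sqrt d).
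\]
Hence the average of $\sqrt{N_{x,y}}$ is at least $c\sqrt d$, and Khintchine's inequality applies. We will also use the function $\psi_\beta(s)=\beta s^2/(2+\beta s)$, which is convex and increasing on $[0,\infty)$.

\begin{prp}\label{prp:others}
Let $G$ be $K$-pseudorandom with $d$ large, and let $\beta_t\ge1/\sqrt d$ for all $t\ge1$. Then $\mE H(\sigma_t)\le-cn\sqrt d$ for the Glauber dynamics at some $t\le n$, and for the $\vep$-SCA with $\vep=c/\sqrt d$ at some $t\le C\sqrt d$.
\end{prp}

\begin{proof}
For the Glauber dynamics, put $\vep=1/n$. In both chains, each spin flips with probability at most $\vep$ per step, so $\mE|\sigma_t-\sigma_0|^2\le4\vep tn$. By \eqref{F}, there is $\eta=\eta(K)\in(0,1)$ such that $\mE F(\sigma_t)\ge c_0n\sqrt d$ for $t\le\eta/\vep$.

For $\beta\ge1/\sqrt d$, we have $2a\phi(\beta a)=a-a\tanh(\beta a/2)\le a-\psi_{1/\sqrt d}(|a|)$. So \eqref{drift} and Jensen's inequality give, for $t\le\eta/\vep$,
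\[
\mE H(\sigma_{t+1})\le(1-2\vep)\,\mE H(\sigma_t)-\vep n\,\psi_{1/\sqrt d}(c_0\sqrt d)+2\lambda\vep^2n .
\]
If $\vep\sqrt d$ is small enough, the last two terms add up to at most $-c\vep n\sqrt d$. Since $\mE H(\sigma_0)=0$, we can take $t=\lfloor\eta/\vep\rfloor$.
\end{proof}

\begin{thm}\label{thm:attain}
Fix $p$ and $K$, let $G=G_n$ be $K$-pseudorandom with density $p$, and let $q_x=\lambda/2$. For every $T=T_n\ge n$, there is a non-decreasing schedule for the SCA such that
\[
\mP\Big(\min_{t\le T}H(\sigma_t)\le-cn\min\{\log T,\sqrt n\}\Big)\to1 .
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:sharp}(ii), and by shortening the run if necessary, we may assume that $L=\log T$ lies in $[n^{1/10},c_1\sqrt n]$ for a small $c_1$. Take the constant schedule $\beta=L/\lambda$, and put $u=L/2$ and $\delta=\phi(u)$. Let
\[
\Sigma=\{\sigma:|A\sigma|_\infty\le\lambda/8,\ F(\sigma)\ge c_0n\sqrt d\}.
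\]
Talagrand's inequality \cite{t} states that a convex $\ell$-Lipschitz function deviates from its $\mP_0$-mean by more than $s$ with probability at most $Ce^{-cs^2/\ell^2}$. Together with \eqref{F} and Hoeffding's inequality, it gives $\mP_0(\Sigma^c)\le e^{-cn}$. By \eqref{param} and \eqref{transfer}, the chain stays in $\Sigma$ up to time $T$ with probability tending to $1$.

For every real $a$, we have
\[
|\phi(u+\beta a)-\delta|\ge\tfrac\delta2\big(1-e^{-\beta|a|}\big),\qquad\text{and hence}\qquad2a\phi(u+\beta a)\le2\delta a-\delta\psi_\beta(|a|).
\]
On $\Sigma$, all flip probabilities are at most $e^{-3u/4}$. There, \eqref{drift} is at most
\[
-4\delta H-\delta n\,\psi_\beta(c_0\sqrt d)+2n^2e^{-3u/2}\le-\delta(4H+c_2nL)
\]
for some $c_2>0$ and large $n$. This is at most $-\delta$ while $H\ge-c_2nL/8$. As $|H|\le n^2/2$, the expected time until the chain leaves $\Sigma$ or goes below this level is at most $n^2/\delta\le2n^2\sqrt T=o(T)$.
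\end{proof}

\begin{rmk}
(i) For fixed $p$ and $q_x=\lambda/2$, Theorems~\ref{thm:limit} and~\ref{thm:attain} show that the best energy reachable by monotone cooling in $T\ge n$ steps has order $-n\min\{\log T,\sqrt n\}$. For fixed $p$, our bounds put the three algorithms in the order observed for max-cut in \cite[Table~1]{main}. They are asymptotic, and do not predict the figures there, which are for $n=128$.

(ii) Theorems~\ref{thm:limit}, \ref{thm:dense} and \ref{thm:sharp} assume a uniform start. They do not cover pinning that spends time well below $\lambda/2$, site-wise adaptive rules such as that of \cite{hjj}, or site-dependent pinning outside the stated hypotheses. Whether some fixed site-dependent pinning can be both convergent and fast on $G(n,p)$ remains open.
\end{rmk}

\end{document}
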